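# The Price of a Service Guarantee in Online Mobile Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the M-OMFL problem of Ghodselahi and Kuhn, $k$ facilities in a finite metric space must keep the assignment cost of a growing set of requests below $\alpha S^*+\beta$, where $S^*$ is the optimal assignment cost. The objective is to move as little as possible. The deterministic competitive ratio is known to grow with the number of points. We ask what happens if the online algorithm alone may exceed the threshold by a factor $c$, which we call its *slack*.

For every $c\ge 10^4$ and every finite metric, we give a deterministic algorithm with exactly $k$ facilities and competitive ratio $k^{O(1+k/c^2)}$. For every fixed $\alpha>1$ and every $c\ge1$, we prove a deterministic lower bound of $\max\{k,2^{\Omega(k/c^2)}\}$ on a uniform metric. Hence, for $\alpha>1$, the slack at which a polynomial deterministic ratio becomes possible is $\sqrt k$, up to a factor $O(\sqrt{\log k})$. With randomization against an oblivious adversary, slack $11$ already gives a polynomial ratio. We place no restriction on running time.

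## 1 Introduction

Consider an operator of mobile warehouses who promises that the total distance from the stores to their nearest warehouses will stay close to the best possible. New stores open over time, and the operator wants to keep the promise with little relocation. A planner who knows the future can stay just inside the promise for a long time. An operator who does not may be pushed across the boundary again and again.

Ghodselahi and Kuhn [1] formalized this situation as M-OMFL. They proved that the deterministic competitive ratio on $n$ points is at least $n/2$, and asked whether this is tight. In their model, the operator and the planner make the same promise. We let the operator make a weaker one and ask:

> *How much weaker must the online guarantee be for the competitive ratio to become polynomial in $k$, as it is for the $k$-server problem?*

**Paper Outline.** The rest of this section defines the problem, states the results and discusses related work. Section 2 proves the upper bounds and Section 3 the lower bound. Section 4 lists the questions that remain.

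### 1.1 M-OMFL with Slack

#### 1.1.1 Problem Definition

Let $(V,d)$ be a finite metric space with $n\ge 2$ points, and let $k\geq2$. A *configuration* is a $k$-tuple of points, and the initial one is $F_0$. Moving a facility costs the distance traveled. At each time $t=1,2,\dots$, one request arrives at a point of $V$ and stays there. The *assignment cost* $S_t(F)$ is the sum of the distances from the first $t$ requests to their nearest facilities in $F$. We write $S_t^*=\min_F S_t(F)$.

**Feasible Configuration.** For parameters $\alpha\ge1$ and $\beta>0$, a configuration $F$ is *feasible* at time $t$ if $S_t(F)<\alpha S_t^*+\beta$. (For $\beta=0$, no configuration is feasible at time $1$.) The offline algorithm must be feasible at all times.

**Slack.** An online algorithm has *slack* $c\ge1$ if its configurations satisfy
$$S_t(F_t)\le c\,(\alpha S_t^*+\beta)\qquad\text{for all } t .$$
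A randomized algorithm must satisfy this with probability one. The algorithm is *$R$-competitive* if its expected total movement is at most $R$ times the optimal offline movement. Randomized algorithms face an oblivious adversary.

#### 1.1.2 Our Results

**Theorem 1.1.** *Let $\alpha\ge1$, $\beta>0$ and $c\ge10^4$. On every finite metric, there is a deterministic online algorithm with slack $c$ and competitive ratio $k^{O(1+k/c^2)}$.*

The hidden constant is absolute, so the ratio does not depend on $n$, the aspect ratio or the number of requests. There is no additive term. The exponent $k/c^2$ cannot be avoided.

**Theorem 1.2.** *Let $\alpha>1$, $\beta>0$ and $c\ge1$. On the uniform metric with $2k$ points, every deterministic online algorithm with slack $c$ has competitive ratio at least*
$$\max\Big\{k,\ \tfrac14\cdot 2^{(1-1/\alpha)^2k/(600c^2)}\Big\}.$$
*This holds even if an additive constant is allowed.*

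Fix $\alpha>1$ and let $c\geq 10^4$. The logarithm of the optimal ratio is then determined up to a factor $O(\log k)$. The ratio is polynomial for $c=\Omega(\sqrt k)$ and superpolynomial for $c=o(\sqrt{k/\log k})$.

For $c=1$, Theorem 1.2 gives a lower bound of $2^{\Omega(n)}$ for M-OMFL itself, with $k=n/2$. This answers the tightness question of [1] in the negative for every $\alpha>1$.

On the way to Theorem 1.1, we show that the exponential behavior at constant slack is specific to deterministic algorithms.

**Theorem 1.3.** *Let $\alpha\ge1$ and $\beta>0$. On every finite metric, there is a randomized online algorithm with slack $11$ and competitive ratio $k^{O(1)}$.*

Both upper bounds also hold if requests may leave. The algorithms are not claimed to be efficient.

#### 1.1.3 Related Work

Apart from [1], the closest work is by Buchbinder, Levin and Yang [2]. They also compare against an offline solution that must stay approximately optimal, and they allow the online algorithm a constant-factor loss. They count center changes rather than distance. For $k$-median, they use $O(k)$ centers and obtain the ratio $O(\log n\log\Delta)$, where $\Delta$ is the aspect ratio. We use exactly $k$ facilities. Other work on consistent clustering [3, 4] bounds the absolute number of center changes.

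Coester, Huang and Mitzenmacher [5], extending Bubeck, Rabani and Sellke [6], minimize movement plus the clustering cost summed over time. They reduce this to the $k$-server problem and obtain a deterministic $O(k^2)$-competitive algorithm. That objective gives no guarantee at an individual time. A reduction of their kind is our first step, where it yields slack $O(k^2)$. Large deterministic lower bounds from constraints that can be met in many ways are known for metrical service systems with multiple servers [7].

We use several known ideas:

- Lemma 2.1 is the anchoring argument of Emek et al. [8].
- Lemma 2.3 uses the harmonic rule of Raghavan and Snir [9].
- Lemma 2.4 applies follow-the-perturbed-leader [10] to a work function, in the spirit of Sellke's functional Steiner point [11]. Its analysis resembles the isolation lemma [12].
- Lemma 2.5 is a dynamic form of Lin–Vitter filtering [13], as is the rounding in [2].

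The main new ingredient is the removal of extra facilities in Section 2.5. Its splitting rule resembles the cake-cutting protocol of Even and Paz [14]. Cosson and Massoulié [15] remove most of the randomness from algorithms for metrical task systems using polynomially many agents in the number of states, which here is exponential. Bienkowski [16] combines many offline paths into one by a splitting game, for the generalized $k$-server problem.

## 2 An Upper Bound Analysis

### 2.1 A More General Problem

At time $t$, a weight function $\mu_t:V\to\mathbb R_{\ge0}$ is revealed. For a tuple $X$ of any length, let
$$C_t(X)=\sum_{v\in V}\mu_t(v)\,d(v,X).$$
A configuration is *valid* at time $t$ if $C_t\le1$, and we are promised that one exists. The online algorithm must keep $C_t\le c$. M-OMFL reduces to this problem by letting $\mu_t(v)$ be the number of requests at $v$ divided by $\alpha S_t^*+\beta$.

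Fix an input of length $T$. Let $O_0=F_0,O_1,\dots,O_T$ be a cheapest sequence of valid configurations, and let $\mathrm{OPT}$ be its movement. The distance between two tuples is the sum of the coordinate distances. We write $M_t(X)$ for the movement of a sequence $X$ up to time $t$, and $M(X)=M_T(X)$. The smallest positive distance is $d_{\min}$.

The symbol $b$ denotes a quantity that may depend on the metric, $k$ and $c$, but not on the input. It may change from line to line. We write $A\lesssim B$ for $A\le k^{O(1)}B+b$.

We use one result on online algorithms: for every $q$, the work function algorithm for the $q$-server problem costs at most $2q-1$ times the optimum, plus a constant independent of the requests [17]. Additive constants can be removed at the end.

**Lemma 2.1.** *Suppose that every finite metric and initial configuration admit an algorithm with slack $c$ and expected movement at most $R\cdot\mathrm{OPT}+b$. Then they admit one with slack $c$ and expected movement at most $(4R+2)\,\mathrm{OPT}$. Deterministic algorithms remain deterministic.*

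*Proof.* Assume first that $F_0$ consists of distinct points. The *anchor* is the weight function equal to $(c+1)/d_{\min}$ on $F_0$ and $0$ elsewhere. It forces both the online and the offline algorithm to occupy $F_0$.

Over all inputs $\pi$ ending with the anchor, $\mathrm{ALG}(\pi)-R\cdot\mathrm{OPT}(\pi)$ is bounded above. Choose $\pi$ within $d_{\min}$ of the supremum. On input $\chi$, behave as the given algorithm does on $\pi\chi$. The optimum for $\pi\chi$ followed by the anchor is at most $\mathrm{OPT}(\pi)+2\,\mathrm{OPT}(\chi)$. By the choice of $\pi$, we therefore pay at most $2R\cdot\mathrm{OPT}(\chi)+d_{\min}$.

Now postpone all movement until $F_0$ is invalid for the first time. If we move at all, then $\mathrm{OPT}(\chi)\ge d_{\min}$. This gives the ratio $2R+1$.

For general $F_0$, use the space $V\times[k]$, adding $d_{\min}$ to a distance when the second coordinates differ. Put the weights on $V\times\{1\}$. Represent $j$ facilities at $v$ by $(v,1),\dots,(v,j)$. This at most doubles $\mathrm{OPT}$, and projecting back to $V$ increases neither movement nor assignment cost. ∎

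### 2.2 Analysis Overview

We first construct a randomized algorithm $G$ with constant slack (Section 2.3). A deterministic algorithm can compute the distribution of $G$. From it, we obtain a deterministic solution $Z$ with $k+m$ facilities and slack $O(k/m)$ (Section 2.4).

It remains to give up $m$ of these facilities. Suppose that the metric is uniform and that $Z$ occupies distinct points. Every outcome of $G$ leaves at least $m$ of these points uncovered, so we could imitate one outcome. However, the chosen pattern of $m$ points may have probability $k^{-\Theta(m)}$. A tiny expected movement of $G$ could then make it unusable.

We therefore use $w$ *witnesses*, each of which is an event in the probability space of $G$. Each witness vouches for only $O(m/w)$ of the points that we give up. It keeps probability $k^{-O(1+m/w)}$ and adds $O(1)$ to the slack. Taking $w=\Theta(c)$ and $m\approx k/c$ gives the exponent $k/c^2$.

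On a general metric, the choices are made from large distances to small ones. A choice at distance scale $r$ is revised only after $G$ and $Z$ have moved a fixed fraction of $r$ in expectation.

### 2.3 A Randomized Algorithm with Constant Slack

Let $K=17k^2$.

**Lemma 2.2.** *There is a deterministic online algorithm $Y$ with $k$ facilities, $C_t(Y_t)\le K$ and $M(Y)\lesssim\mathrm{OPT}$.*

*Proof.* At time $t$, choose a valid configuration $(g_1,\dots,g_k)$. Assign every point to a nearest $g_i$, and let $w_i$ be the weight assigned to $g_i$. By the triangle inequality, $\sum_i w_i\,d(g_i,O_t)\le2$.

Let $Y$ follow the $k$-server algorithm. While some $i$ has $w_i\,d(g_i,Y)>16k$, request $g_i$. When this loop ends, $C_t(Y)\le1+16k^2\le K$.

Let $U$ be the sum of $1/w_i$ over all requests issued so far. The online algorithm has paid at least $16kU$. An offline server algorithm can follow $O$ and make a round trip of length at most $4/w_i$ for each request. Hence
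$$16kU\le M(Y)\le2k(\mathrm{OPT}+4U)+b.$$
So $U$ is bounded, the loops end, and $M(Y)\le4k\cdot\mathrm{OPT}+2b$. ∎

**Lemma 2.3.** *There is a randomized online algorithm $P$ with $O(k^4)$ facilities, $C_t(P_t)\le4$ and $\mathbb E\,M(P)\lesssim\mathrm{OPT}$.*

*Proof.* The tuple $P$ consists of $Y=(y_1,\dots,y_k)$ together with $\ell=kK$ *helpers* for each $y_i$, which start at the position of $y_i$. At time $t$, first move $Y$. Then repeat the following while $C_t(P)>4$.

1. Draw $v$ with probability $u\,\mu_t(v)$, where $u=1/\sum_{v'}\mu_t(v')$. Let $y_i$ be nearest to $v$.
2. Choose a helper $p$ of $y_i$ with probability proportional to $1/d(p,y_i)$. If some helper of $y_i$ is at distance zero, choose that one.
3. Move $p$ back to $y_i$, and then out to $v$.

Let $\Psi=\sum_{j=1}^k d(o_j,P)$, where $o_j$ is the $j$-th facility of $O$. Let $\Phi$ be the total distance from the helpers to their own $y_i$. The potential $\Psi+\Phi/K$ is nonnegative and starts at zero. Moves of $O$ and $Y$ raise it by at most $\mathrm{OPT}+2kM(Y)$ in total.

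*The trip back.* Condition on $v$, and let $\kappa$ be the expected length of this trip. Then $\Phi$ falls by $\kappa$ in expectation. Each of the $\ell$ helpers contributes exactly $\kappa/\ell$ to this expectation. For each $o_j$, fix a nearest facility of $P$. The term $d(o_j,P)$ can grow only if that facility is chosen, and then by at most the length of the trip. Thus $\Psi$ grows by at most $k\kappa/\ell=\kappa/K$ in expectation, and the potential does not grow in expectation.

*The trip out.* Here $\Phi$ grows by $d(v,Y)$, which is at most $uK$ in expectation. Since $y_i$ stays in place, no term of $\Psi$ grows. The term of the facility of $O_t$ nearest to $v$ falls by at least $d(v,P)-2d(v,O_t)$, where $P$ is taken before the iteration. In expectation this is at least $u(4-2)$.

Each iteration therefore lowers the potential by at least $u$ in expectation. The expected sum of $u$ over all iterations is at most $\mathrm{OPT}+2kM(Y)$. In particular, the loops end almost surely. The trips out have expected total length at most $K$ times this bound. Since $\Phi\geq0$, the trips back exceed the trips out by at most $\ell M(Y)$ in total. ∎

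**Lemma 2.4.** *There is a randomized online algorithm $G$ with $k$ facilities, $C_t(G_t)\le11$ and $\mathbb E\,M(G)\lesssim\mathrm{OPT}$.*

*Proof.* Condition on the run $P_t=(x_1(t),\dots,x_q(t))$ of Lemma 2.3. Let $d_t(p,p')=d(x_p(t),x_{p'}(t))$ and $\delta_t=d(P_{t-1},P_t)$. For $a\in[q]^k$, let $P_t[a]=(x_{a_1}(t),\dots,x_{a_k}(t))$. Call a configuration *admissible* at time $t$ if it has this form and satisfies $C_t\le11$.

*An offline admissible sequence.* Let facility $i$ ride on $x_{a_i}$, starting on $y_i$. Whenever $d(o_i,x_{a_i})>2d(o_i,P_t)$, it jumps to a point of $P_t$ nearest to $o_i$. Every $v$ then has a facility within distance $3d(v,O_t)+2d(v,P_t)$, so $C_t\le3+8=11$.

The sum $\sum_i d(o_i,x_{a_i})$ starts at zero and grows by at most $\mathrm{OPT}+kM(P)$ in total. A jump costs at most three times the decrease that it causes in this sum. Riding costs at most $kM(P)$. So this sequence moves at most $B=3\,\mathrm{OPT}+4kM(P)$.

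*The algorithm.* Let $W_t(F)$ be the least cost of starting at $F_0$, visiting admissible configurations for times $1,\dots,t$, and then moving to $F$. This function is $1$-Lipschitz in $F$ and nondecreasing in $t$, and $W_T\le B+b$.

Draw independent numbers $\theta_{i,p}$ uniformly from $[0,1/(2q)]$, for $i\in[k]$ and $p\in[q]$. Let $a(t)$ minimize the score
$$W_t(P_t[a])+\sum_{i,p}\theta_{i,p}\,d_t(a_i,p),$$
and set $G_t=P_t[a(t)]$.

For $t\ge1$, some admissible $F$ satisfies $W_t(G_t)=W_t(F)+d(F,G_t)$. The second term of the score is a $\frac12$-Lipschitz function of the configuration. By minimality, $F=G_t$, so $G_t$ is admissible. The same argument gives $G_0=F_0$.

*Movement.* Fix $i$ and $p\ne p'$, and condition on all perturbations except $\theta=\theta_{i,p}$. Let $f_t$ and $f'_t$ be the minimum scores for $\theta=0$ subject to $a_i=p$ and $a_i=p'$, respectively. The actual restricted minima are $f_t$ and $f'_t+\theta\,d_t(p,p')$. If $a_i$ switches from $p$ to $p'$ at time $t$, then
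$$f_{t-1}-f'_{t-1}-\delta_t\ \le\ \theta\,d_t(p,p')\ \le\ f_t-f'_t .$$
Therefore
$$\Pr[\text{this switch}]\cdot d_t(p,p')\le2q\big(|f_t-f_{t-1}|+|f'_t-f'_{t-1}|+\delta_t\big).$$

In step $t$, no score falls by more than $2k\delta_t$. Also $f_0\ge0$ and $f_T\le B+b$. Hence the total variation of $f$ is at most $B+4kM(P)+b$, and the same holds for $f'$. Sum over $t,i,p,p'$, add the riding cost $kM(P)$, and take the expectation over $P$. ∎

From now on, $\Omega$ is the probability space of $G$, without the null set on which a loop fails to end. The random variables $G_0,\dots,G_t$ are determined by $\mu_1,\dots,\mu_t$. A deterministic online algorithm may therefore use their joint distribution.

### 2.4 A Deterministic Algorithm with Extra Facilities

**Lemma 2.5.** *For $1\le m\le k$, there is a deterministic online algorithm $Z$ with $k+m$ facilities, $C_t(Z_t)\le220k/m$ and $M(Z)\lesssim\mathrm{OPT}$.*

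*Proof.* Let $\lambda=(k+m)/m$, $e_t(v)=\mathbb E\,d(v,G_t)$ and $\gamma_t=\mathbb E\,M_t(G)$. Note that $|e_t(v)-e_{t'}(v)|\le|\gamma_t-\gamma_{t'}|$.

We maintain a set of *centers*. A center $z$ created at time $t_z$ has the value $e_z=e_{t_z}(z)$ and the closed ball $B_z$ of radius $2\lambda e_z$. At time $t$, first delete each center with $\gamma_t-\gamma_{t_z}>e_z/4$. Then, while some point $v$ is farther than $10\lambda e_t(v)$ from all centers, create a center at such a point with the smallest $e_t(v)$. Afterwards, the centers have cost
$$C_t\le10\lambda\cdot11\le220k/m.$$

*The balls of coexisting centers are disjoint.* When $z$ is created, every point $u$ within distance $5\lambda e_z$ of $z$ has $e_{t_z}(u)\ge e_z/2$. Otherwise, by the choice of $z$, there would be a center at distance less than $5\lambda e_z$ from $u$, and $z$ would not be eligible. So $e_t(u)\ge e_z/4$ for these points as long as $z$ exists.

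Suppose that $z'$ is created while $z$ exists and that their balls meet. Then $10\lambda e_{z'}<d(z,z')\le2\lambda(e_z+e_{z'})$. This gives $e_{z'}<e_z/4$ and $d(z,z')\le5\lambda e_z$, a contradiction.

*The centers can be covered cheaply offline.* In each outcome, consider a facility of $G_{t_z}$ nearest to $z$. It is *tied* to $z$ for as long as $z$ exists and the facility has stayed in $B_z$ since time $t_z$. Its initial distance from $z$ plus its subsequent movement has expectation at most $\frac54e_z$. By Markov's inequality, each existing center has a tied facility with probability at least $1-1/\lambda=k/(k+m)$. By disjointness, no facility is tied to two centers at once. There are thus at most $k+m\le2k$ centers at any time.

A deleted center has $e_z$ at most four times the growth of $\gamma$ during its life. Summing over all centers ever created gives $\sum_z e_z\le8k\gamma_T+b$.

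Obtain $G'_t$ from $G_t$ by moving each tied facility to its center. A center causes at most two extra moves, each at most the radius of its ball. Hence
$$\mathbb E\,M(G')\le\gamma_T+4\lambda\sum_z e_z\lesssim\mathrm{OPT}.$$

Scale the distribution of the trajectories of $G'$ by $(k+m)/k$. This gives a flow of value $k+m$ in the layered network on $V\times\{0,\dots,T\}$, with arc costs $d$. At least one unit passes through $(z,t)$ for each center $z$ existing at time $t$. By integrality of minimum-cost flows, $k+m$ offline servers can cover all centers at all times at cost at most $2\,\mathbb E\,M(G')+b$.

*The algorithm.* Let $Z$ follow the $(k+m)$-server algorithm. At each time, request uncovered centers until none is left. The offline solution above serves all these requests, so $M(Z)\lesssim\mathrm{OPT}$. Each request costs at least $d_{\min}$, so the loops end. ∎

### 2.5 Removing the Extra Facilities

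We call the $N=k+m$ facilities of $Z$ *sites*. Distances involving sites are measured between their positions at the stated time. We will *close* $m$ sites and place our facilities on the other $k$, which are *open*. Let $w\geq 1$ be the number of witnesses, and set
$$s=\lceil2m/w\rceil,\qquad J=5N^2,\qquad\rho=\frac1{4N^2J},\qquad\tau=\Big(\frac{\rho^2}{N}\Big)^{s},\qquad\varepsilon=\frac{\tau}{10J}.$$
Let $L_t=M_t(Z)+M_t(G)$ and $\sigma_t=\mathbb E\,L_t$.

#### 2.5.1 Algorithm Description

**States.** A state declares some sites open and some closed, and it partitions the rest into *blocks*. Each block $A$ has a *quota* $h_A$ with $1\le h_A\le|A|-1$, which is the number of its sites still to be closed. The number of closed sites and the quotas add up to $m$.

Block $A$ holds $2h_A-1$ *tickets*, each owned by a witness $g\in[w]$. Witness $g$ has an event $E_g\subseteq\Omega$. To *restrict* $g$ to an event means to intersect $E_g$ with it.

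State $0$ has one block, which contains all sites and has quota $m$. Every witness owns at most $s$ tickets and has $E_g=\Omega$.

**Rounds.** Round $j$ turns state $j-1$ into state $j$. It is executed at some time $t_j$ and uses the distances at that time. Let $D_j$ be the largest diameter of a block of state $j-1$. The *radius* of the round is
$$r_j=\min\{r_{j-1}/2,\ D_j\},\qquad\text{where } r_0=\infty.$$
Round $j$ has *expired* at time $t$ if $\sigma_t-\sigma_{t_j}>\varepsilon r_j$. An outcome is *$j$-slow* at time $t$ if $L_t-L_{t_j}\le r_j/2$.

If $r_j=0$, close any $h_A$ sites of each block $A$ and open the rest. Otherwise, put $r=r_j$. For a set $B$ of sites, let the random variable $\nu(B)$ count the facilities of $G_{t_j}$ within distance $r$ of $B$. If $j\ge2$, first restrict every witness to the outcomes that are $(j-1)$-slow at time $t_j$. Then process each block $A$ in three steps.

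**Step 1 (mark).** While there are an unmarked site $u\in A$ and a ticket of $A$ whose owner $g$ satisfies
$$\Pr[\,d(u,G_{t_j})>r\mid E_g\,]\ge\rho,$$
mark $u$, restrict $g$ to the event $d(u,G_{t_j})>r$, and destroy the ticket.

Let $A^\circ$ be the set of sites left unmarked. Restrict each owner of a remaining ticket of $A$ to the event that every site of $A^\circ$ is within distance $r$ of $G_{t_j}$.

**Step 2 (close).** Choose a maximal set $Q$ of marked sites that are farther than $10r$ from each other and from $A^\circ$. Let $x$ be the number of marked sites, and let $y=x-|Q|$.

- If $y\ge h_A$, close $h_A$ marked sites outside $Q$ and open the rest of $A$.
- Otherwise, open $Q$ and close the other $y$ marked sites. The set $A^\circ$ becomes a block with quota $h_A-y$, and it keeps $2(h_A-y)-1$ of the remaining tickets.

**Step 3 (split).** While a resulting block $B$, with quota $h$, has a partition into nonempty sets $B',B''$ at distance more than $2r$, split it as follows.

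Let $X$ be $|B'|-\nu(B')$, truncated to the range $\{0,\dots,h\}$. For each owner $g$ of a ticket of $B$, remove from $E_g$ all values of $X$ that have conditional probability below $\rho$. Then let $q_g$ be the largest integer with
$$\Pr[X\ge q_g\mid E_g]\ge|B'|/|B|.$$
Give each ticket the value $q_g$ of its owner, and sort these values as $q_{(1)}\ge\dots\ge q_{(2h-1)}$. Let $h'$ be the largest $i\in[h]$ with $q_{(2i-1)}\ge i$, or $0$ if there is none.

The part $B'$ gets quota $h'$ and the tickets of rank less than $2h'$. The part $B''$ gets quota $h-h'$ and the tickets of rank greater than $2h'$. A ticket of rank $2h'$ is destroyed. Restrict $g$ to $X\ge q_g$ if it owns a ticket in $B'$, and to $X\le q_g$ if it owns a ticket in $B''$. A part with quota zero is opened. The other parts become blocks.

**Online Operation.** At time $1$, execute rounds until no block remains, and store all states. At a later time $t$, look for the first stored round $j$ that has expired. If there is one, discard it and all later rounds. Then execute new rounds at time $t$, starting from state $j-1$, until no block remains. The configuration $F_t$ consists of the open sites of the last state.

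#### 2.5.2 Analysis

Whenever a round is executed, no earlier stored round has expired. The same holds for all stored rounds when $F_t$ is output.

Suppose that round $j$ has not expired at time $t$. Then distances between sites have changed by at most $r_j/2$ since $t_j$. In a $j$-slow outcome, the same holds for the distance between a site and a facility of $G$. If $r_j>0$, Markov's inequality gives
$$\Pr[\text{not $j$-slow at time $t$}]\le2\varepsilon. \tag{1}$$

The next three lemmas are proved together by induction along the execution. In particular, Lemma 2.6 uses that the events constructed so far have positive probability.

**Lemma 2.6.** *The steps of each round are well defined. Let $A$ be a block of state $j\geq 1$, let $g$ own a ticket of $A$, and let $\omega\in E_g$. At time $t_j$:*

*(a) the sites of $A$ are connected by hops of length at most $2r_j$;*

*(b) every site of $A$ is within distance $r_j$ of $G_{t_j}(\omega)$;*

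*(c) at most $|A|-h_A$ facilities of $G_{t_j}(\omega)$ are within distance $r_j$ of $A$.*

*Proof.* Consider a block $A$ of state $j-1$, an owner $g$ of one of its tickets, and an outcome $\omega\in E_g$ after the initial restriction of round $j$. Let $\mathcal N$ be the set of facilities of $G(\omega)$ that were within distance $r_{j-1}$ of $A$ at time $t_{j-1}$. For $j=1$, let $\mathcal N$ contain all $k$ facilities. In both cases $|\mathcal N|\le|A|-h_A$. Since $r+r_{j-1}/2\le r_{j-1}$, every facility now within distance $r$ of $A$ belongs to $\mathcal N$.

We claim that
$$x\le2y\qquad\text{and}\qquad\nu(A^\circ)\le|A|-h_A-|Q|=|A^\circ|-(h_A-y). \tag{2}$$

First let $r=D_j$, so that $A$ has diameter at most $r$. If $A^\circ\ne\emptyset$, then $Q=\emptyset$. If $A^\circ=\emptyset$, then $|Q|=1$ and $x=|A|\ge h_A+1\ge2$. In both cases (2) holds.

Now let $r=r_{j-1}/2$. By (a) for round $j-1$, every site of $Q$ has another site of $A$ within distance $5r$. By the definition of $Q$, these neighbors are distinct, marked and outside $Q$. Hence $y\ge|Q|$, that is, $x\le2y$. By (b) for round $j-1$, every site of $Q$ has a facility of $\mathcal N$ within distance $3r$. These facilities are distinct, and none is within distance $r$ of $A^\circ$. This proves (2).

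If $y<h_A$, then (2) shows that $A^\circ$ is nonempty and satisfies (c) with its new quota. It also shows that $2h_A-1-x\ge2(h_A-y)-1$ tickets remain. Step 1 ensures (b).

Consider a split. No facility is within distance $r$ of both parts, so
$$\nu(B')+\nu(B'')=\nu(B)\le|B|-h.$$
An owner of a ticket in $B'$ has $X\ge q_g\ge h'\ge1$, and so $\nu(B')\le|B'|-h'$. An owner of a ticket in $B''$ has $X\le q_g\le h'\le h-1$, by the maximality of $h'$. For this owner, $\nu(B')\ge|B'|-h'$ and so $\nu(B'')\le|B''|-(h-h')$. Thus splitting preserves (c), and it clearly preserves (b). When no split is possible, (a) holds.

Finally, (b) and (c) together give $h_A\le|A|-1$ for every new block. ∎

**Lemma 2.7.** *Fewer than $J$ rounds are stored at any time.*

*Proof.* Call a round *idle* if it leaves the family of blocks unchanged. Every other round decreases $\sum_A(|A|-1)$, so there are at most $N-1$ of those.

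Suppose that rounds $j,\dots,j+i$ are idle. Some block has diameter at least $r_j$ at time $t_j$, and hence at least $r_j/2$ at time $t_{j+i}$. By (a), the latter diameter is at most $2Nr_{j+i}\le2N2^{-i}r_j$. So $2^i\le4N$. The total number of rounds is at most $N(\log_2N+4)<J$. ∎

**Lemma 2.8.** *Every event $E_g$ has positive probability throughout. When $F_t$ is output, the final event $E_g$ contains an outcome $\omega_g$ that is $j$-slow at time $t$ for every stored round $j$ with $r_j>0$.*

*Proof.* We list the restrictions of a witness $g$ along the stored rounds.

- There are at most $s$ markings. Each keeps a fraction at least $\rho$ of the probability.
- There are at most $s-1$ splits that send tickets of $g$ to both parts. Each restricts $g$ to $X=q_g$. This value has positive conditional probability, which is at least $\rho$ because rare values were removed.
- A split that sends tickets of $g$ only to $B'$ keeps a fraction at least $|B'|/|B|$. By the maximality of $q_g$, a split that sends them only to $B''$ keeps a fraction at least $|B''|/|B|$. Charge this factor to one of the tickets sent. The blocks of a ticket are nested, so the product of its charges is at least $1/N$.
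- The last restriction in Step 1 and the removal of rare values in Step 3 each keep a fraction at least $1-N\rho$, by a union bound. Together they occur at most $2NJ$ times, so their product is at least $1-2N^2J\rho=\frac12$.

The product of all these factors is at least $\tau/2$. There are at most $J$ restrictions to slow outcomes during the rounds, and at most $J$ more in the statement of the lemma. By (1), each removes probability at most $2\varepsilon$. The remaining probability is at least $\tau/2-4J\varepsilon=\tau/10>0$. ∎

**Lemma 2.9 (Assignment Cost).** $C_t(F_t)\le43\,C_t(Z_t)+462\,w$.

*Proof.* We first show that a site $u$ closed in round $j$ is within distance $21r_j$ of $F_t$ at time $t$. If $r_j=0$, the sites have not moved since $t_j$, and $u$ shares its position with an open site.

If $r_j>0$, then by the maximality of $Q$, the site $u$ was within distance $10r_j$ of some $u'\in Q\cup A^\circ$. At time $t$ this distance is at most $10.5\,r_j$. The site $u'$ is either open or closed in a later round, whose radius is at most $r_j/2$. The claim follows by downward induction on $j$.

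If $r_j>0$, some witness $g$ marked $u$ in round $j$. Then $d(u,G_{t_j}(\omega_g))>r_j$. Since $\omega_g$ is $j$-slow, $d(u,G_t(\omega_g))\ge r_j/2$ at time $t$. Therefore every site $u$ satisfies
$$d(u,F_t)\le42\max_g d(u,G_t(\omega_g)).$$
Applying this to the site nearest to a point $v$ gives
$$d(v,F_t)\le43\,d(v,Z_t)+42\sum_{g=1}^w d(v,G_t(\omega_g)).$$
Multiply by $\mu_t(v)$, sum over $v$, and use $C_t(G_t(\omega_g))\le11$. ∎

**Lemma 2.10 (Movement Cost).** $M(F)\le M(Z)+(5kNJ/\varepsilon)\,\sigma_T+b$.

*Proof.* Following the open sites costs at most $M(Z)$, and the placement at time $1$ costs at most $b$.

Suppose that round $j$ is the first expired round at time $t$. The old and new open sets agree outside the blocks of state $j-1$, and they have the same size within each such block. The change therefore costs at most $k$ times the largest current diameter of these blocks.

We have $D_j\le4Nr_j$. This is clear if $r_j=D_j$. Otherwise $r_j=r_{j-1}/2$, and (a) gives $D_j\le2(N-1)r_{j-1}+r_{j-1}/2\le4Nr_j$. Since $\sigma_t-\sigma_{t_j}>\varepsilon r_j$, the change costs at most
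$$k\,(4Nr_j+\sigma_t-\sigma_{t_j})\le\frac{5kN}{\varepsilon}\,(\sigma_t-\sigma_{t_j}).$$
For each of the at most $J$ values of $j$, the intervals $(t_j,t]$ charged in this way are disjoint. ∎

**Proof of Theorem 1.1.** Choose $w=\lfloor c/10^4\rfloor$ and $m=\lceil k/w\rceil$. By Lemmas 2.5 and 2.9,
$$C_t(F_t)\le9460\,k/m+462\,w\le9922\,w<c.$$
We have $s\le2k/w^2+3=O(1+k/c^2)$ and $1/\varepsilon=k^{O(s)}$. By Lemmas 2.4 and 2.5, both $M(Z)$ and $\sigma_T$ are $\lesssim\mathrm{OPT}$. Lemma 2.10 now gives $M(F)\le k^{O(1+k/c^2)}\,\mathrm{OPT}+b$, and Lemma 2.1 removes $b$. ∎

**Proof of Theorem 1.3.** Combine Lemmas 2.4 and 2.1. ∎

## 3 A Lower Bound Analysis

**Outline of the Analysis.** We use $k+m$ points, so at least $m$ of them are uncovered at any time. We repeatedly make the points left uncovered by the online algorithm heavier by a factor $\Theta(c\alpha)$. This forces it to move. An offline configuration stays feasible if only a small fraction, of order $1/c$, of its uncovered points become heavy. For suitable $m$ of order $k/c$, a random configuration has this property for exponentially many repetitions.

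### 3.1 Lower Bound Execution

Let all distances be $1$, and put
$$L=\lfloor2c(\alpha+1)\rfloor+1\le5c\alpha,\qquad\delta=\frac{\alpha-1}{2L}.$$
Then $(1-1/\alpha)/(10c)\le\delta<1$.

Fix $1\le m\le k$. Requests arrive only at $k+m$ *active* points. We first bring every active point to the same number of requests, at least $\max\{\beta,2/(\alpha-1)\}$. This costs the offline algorithm only a constant.

An *iteration* starts when all active points have the same number $W$ of requests. Let $H$ be a set of $m$ active points that have no online facility at that moment. First raise the points of $H$ to $LW$ requests each. Then raise the other $k$ active points to $LW$ requests each, in round-robin order.

### 3.2 Online Algorithm Total Cost

**Lemma 3.1.** *An online algorithm with slack $c$ makes more than $m/2$ moves in each iteration.*

*Proof.* Just after $H$ has been raised, $S_t^*=mW$. If at least $m/2$ points of $H$ were still uncovered, the assignment cost would be at least
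$$mLW/2>c(\alpha+1)mW\ge c(\alpha S_t^*+\beta),$$
which is not allowed. ∎

### 3.3 Optimal Offline Algorithm Total Cost

**Lemma 3.2.** *Let $H^*$ be a set of $m$ active points with $|H^*\cap H|\le\delta m$. The configuration that covers the other $k$ active points is feasible throughout the iteration.*

*Proof.* At any time in the iteration, let $x\ge W$ be the smallest number of requests at an active point. Then $S_t^*\ge mx$. Active points outside $H$ have at most $x+1$ requests, and points of $H$ have at most $Lx$. The assignment cost is thus at most
$$m(x+1)+\delta mLx\le mx\Big(1+\frac{\alpha-1}2+\frac{\alpha-1}2\Big)=\alpha mx<\alpha S_t^*+\beta.\qquad∎$$

**Proof of Theorem 1.2.** Group the iterations into phases of equal length. If one set $H^*$ satisfies Lemma 3.2 for all iterations of a phase, the offline algorithm needs at most $m$ moves in that phase, apart from an initial constant. The number of phases is arbitrary, so additive constants do not matter.

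First take $m=1$ and phases of $k$ iterations. Some active point belongs to none of the $k$ sets $H$, and it can serve as $H^*$. By Lemma 3.1, the ratio is at least $k$.

Next take $m=\lfloor\delta k/6\rfloor$. If this is zero, the second bound in the theorem is trivial. Otherwise let $j=\lfloor\delta m\rfloor+1$, and use phases of $2^j$ iterations. Choose $H^*$ uniformly among the $m$-subsets of the active points. For each set $H$ of the phase,
$$\Pr[\,|H^*\cap H|\ge j\,]\le\binom mj\Big(\frac mk\Big)^j\le\Big(\frac{em^2}{jk}\Big)^j\le\Big(\frac e6\Big)^j<2^{-j}.$$
By a union bound, some $H^*$ works for the whole phase. By Lemma 3.1, the ratio is at least
$$\frac{2^j\cdot m/2}{m}\ \ge\ 2^{\delta^2k/6-2}\ \ge\ \tfrac14\cdot2^{(1-1/\alpha)^2k/(600c^2)}.\qquad∎$$

## 4 Conclusion

A sufficiently large constant slack makes the competitive ratio of M-OMFL independent of the metric. For $\alpha>1$, deterministic algorithms still have an exponential ratio at constant slack, and they need slack about $\sqrt k$ to reach a polynomial one.

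Two questions remain. The first is whether the upper bound can be improved to $k^{O(1)}2^{O(k/c^2)}$, which would place the transition at $\Theta(\sqrt{k/\log k})$. The second is to find the least slack for which the deterministic ratio is independent of $n$. By [1], M-OMFL without slack has no such ratio. We have not tried to optimize the constant $10^4$.

## References

[1] A. Ghodselahi and F. Kuhn. Toward online mobile facility location on general metrics. *Theory of Computing Systems*, 2023. arXiv:1404.5510.

[2] N. Buchbinder, R. Levin, and Y. Yang. Competitively consistent clustering. *ICML*, 2025.

[3] S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. *ICML*, 2017.

[4] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, and O. Svensson. Consistent $k$-clustering for general metrics. *SODA*, 2021.

[5] C. Coester, Y. Huang, and M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.

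[6] S. Bubeck, Y. Rabani, and M. Sellke. Online multiserver convex chasing and optimization. *SODA*, 2021.

[7] A. Chiplunkar and S. Vishwanathan. Metrical service systems with multiple servers. *Algorithmica*, 2015.

[8] Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén. On the additive constant of the $k$-server work function algorithm. *Information Processing Letters*, 2010.

[9] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 1994.

[10] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[11] M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

[12] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

[13] J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 1992.

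[14] S. Even and A. Paz. A note on cake cutting. *Discrete Applied Mathematics*, 1984.

[15] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024.

[16] M. Bienkowski. Generalized $k$-server is competitive on arbitrary metrics. arXiv:2612.37671, 2026.

[17] E. Koutsoupias and C. H. Papadimitriou. On the $k$-server conjecture. *Journal of the ACM*, 1995.
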